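# Stability of Second-order Minimal and Nondominated Points in Set-valued Optimization with Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a point that is optimal with quadratic growth under a variable ordering survives small perturbations of the problem. Let $K\subseteq\mathbb R^m$, $m\ge2$, be a pointed closed convex cone with nonempty interior. Quadratic growth as a minimal point alone, or as a nondominated point alone, does not guarantee survival for any such $K$. For points with both growth properties and orderings $A(x)K$ with $A$ Lipschitz, local stability with Hölder exponent $1/2$ holds for all set-valued problems if and only if $K$ is smooth and strictly convex. For Bishop–Phelps orderings with a Lipschitz functional, the exact condition is strict convexity, and the positive result extends to uniformly convex Banach spaces. For unconstrained $C^2$ problems in finite dimensions with $A$ of class $C^1$, the exact condition for qualitative stability is smoothness. Necessity in all three cases is shown by quadratic problems with at most linear constraints.

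## 1. Introduction

Given real Banach spaces $X,Y,Z$, maps $F\colon X\rightrightarrows Y$ and $G\colon X\rightrightarrows Z$, and a closed convex cone $D\subseteq Z$ with nonempty interior, consider the problem

$$\operatorname{Min}_{\mathcal C(x)}F(x)\quad\text{such that}\quad G(x)\cap(-D)\ne\emptyset. \tag{1.1}$$

The ordering cone $\mathcal C(x)\subseteq Y$ depends on the decision $x$, so two points can be compared in two ways. Using the cone of the competitor gives the nondominated points of Yu [19]. Using the cone of the candidate gives the minimal points of Chen and Yang [5]. The general theory is presented in [9], and first-order conditions can be found in [1, 8, 10]. Khanh and Tung [17] derived second-order Karush–Kuhn–Tucker (KKT) rules for both notions. They also characterized the boundedness of the multipliers, with stability as one motivation.

For a fixed cone, strict second-order conditions give quadratic growth, and growth gives Hölder stability. See [4] for scalar problems and [3] for vector problems. The usual argument minimizes over the set of points better than a given one, and it relies on transitivity, which variable orderings lack. Painlevé–Kuratowski convergence of solution sets under variable orderings was studied in [15, 18]. Several Ekeland-type principles reviewed in [2] assume inclusions between the cones, while the principle in [7] yields a solution of an auxiliary scalar problem. We know of no result that derives solutions of a perturbed problem (1.1) from second-order conditions at a single point.

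This paper therefore asks: *does a second-order solution of (1.1) survive small perturbations of the data?* For each of the two notions taken alone, it need not. For points having quadratic growth in both senses, the answer is decided by the shape of the cone $K=\mathcal C(x_0)$. When $K$ is a pointed closed convex cone with nonempty interior in $\mathbb R^m$, we prove the following.

- For orderings $A(x)K$ with $A$ Lipschitz, all such points are Hölder stable if and only if $K$ is smooth and strictly convex.
- For Bishop–Phelps orderings with a Lipschitz functional, all such points are Hölder stable if and only if $K$ is strictly convex.
- For unconstrained $C^2$ problems on $\mathbb R^n$ and orderings $A(x)K$ with $A$ of class $C^1$, all such points survive uniformly small continuous perturbations of the objective if and only if $K$ is smooth.

Thus the Lorentz cone is stable in the first sense in every dimension, whereas the Pareto cone $\mathbb R^m_+$ is stable only for $m\le2$. The positive results assume neither convexity of the problem nor transitivity. They also need no relation between the growth constant and the speed at which the cone varies.

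Section 2 contains the definitions and the link with second-order KKT multipliers. Section 3 proves that shifted dilations of $K$ are invariant under improvement steps, which replaces transitivity. Section 4 contains the stability theorems and the counterexamples.

## 2. Preliminaries

We use the norm $\|(x,y)\|=\|x\|+\|y\|$ and write $t^+=\max\{t,0\}$. For positive sequences, $a_n\asymp b_n$ means $a_n=O(b_n)$ and $b_n=O(a_n)$. Put
$$\Omega=\{x\mid G(x)\cap(-D)\neq\emptyset\},\qquad S=\{(x,y)\mid x\in\Omega,\ y\in F(x)\}.$$
Fix $p_0=(x_0,y_0)\in S$. The data need only be defined near $x_0$.

Throughout, $K=\mathcal C(x_0)$ is a closed convex cone with nonempty interior, and $\ell\in Y^*$ satisfies $\|y\|\le\ell(y)$ on $K$. In finite dimensions such an $\ell$ exists exactly when $K$ is pointed. The dual cone is denoted by $K^*$.

As in [17], $p_0$ is a *local weak minimal point* if $y_0-y\notin\operatorname{int}\mathcal C(x_0)$ for all $(x,y)\in S$ with $x$ near $x_0$. It is a *local weak nondominated point* if the same holds with $\mathcal C(x)$ in place of $\mathcal C(x_0)$. We say that $(x',y')$ *improves* $(x,y)$ if
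$$y-y'\in\big(\mathcal C(x)\cup\mathcal C(x')\big)\setminus\{0\}.$$
A point that is improved by no point of a given set is both minimal and nondominated in that set.

The next definition adapts the strict, or firm, minimizers of order two [6, 16].

**Definition 2.1.** The point $p_0$ is *firm minimal* if, for some $\alpha>0$,
$$d(y_0-y,\mathcal C(x_0))\ge\alpha\|p-p_0\|^2\quad\text{for all }p=(x,y)\in S\text{ near }p_0 .$$
It is *firm nondominated* if this holds with $\mathcal C(x)$ in place of $\mathcal C(x_0)$. It is *doubly firm* if it has both properties.

**Definition 2.2.** Let $B$ be the closed ball with center $p_0$ and radius $r$. An *$\varepsilon$-perturbation on $B$* consists of a set $\tilde S\subseteq X\times Y$ and a map $\tilde{\mathcal C}\colon X\rightrightarrows Y$ such that

- $d(p_0,\tilde S)\le\varepsilon$, and $d(p,S)\le\varepsilon$ for all $p\in\tilde S\cap B$;
- $d(c,\mathcal C(x))\le\sqrt\varepsilon\,\|c\|$ whenever $c\in\tilde{\mathcal C}(x)$ and $\|x-x_0\|\le r$.

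It is *closed* if the projection of $\tilde S\cap B$ to $Y$ is closed.

**Definition 2.3.** The point $p_0$ is *Hölder stable* if, for each sufficiently small $r>0$, there are $M,\varepsilon_0>0$ such that every $\varepsilon$-perturbation on $B$ with $0<\varepsilon\le\varepsilon_0$ has the following properties. Improvement refers to $\tilde{\mathcal C}$.

(S1) Every sequence of successive improvements in $\tilde S\cap B$ that starts within $2\varepsilon$ of $p_0$ stays within $M\sqrt\varepsilon$ of $p_0$.

(S2) If the perturbation is closed, some point of $\tilde S\cap B$ within $M\sqrt\varepsilon$ of $p_0$ is improved by no point of $\tilde S\cap B$.

These notions are local in the graph. For continuous single-valued objectives this is the same as being local in $x$.

**Definition 2.4.** A cone $K\subseteq\mathbb R^m$ is *smooth* if it has exactly one supporting hyperplane at each nonzero boundary point. It is *strictly convex* if $\operatorname{bd}K$ contains no segment with linearly independent endpoints. In a Banach space, $K$ is *uniformly convex* if $\|v_n-q_n\|\to0$ whenever $v_n,q_n\in K$, $\ell(v_n)=\ell(q_n)=1$ and $d(v_n+q_n,Y\setminus K)\to0$.

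By compactness, strict and uniform convexity coincide in $\mathbb R^m$.

We use the following condition on the ordering map.

**(A)** For $x$ near $x_0$ we have $\mathcal C(x)=\{y\mid\psi(x,y)\le0\}$, where $\psi(x,\cdot)$ is continuous and sublinear. The function $\psi_0:=\psi(x_0,\cdot)$ satisfies $\psi_0(e)=-1$ for some $e\in Y$. Moreover:

(A1) $|\psi(x,y)-\psi(x',y)|\le L\|x-x'\|\,\|y\|$ for some $L>0$.

(A2) The function $h(x,y):=\psi(x,y)-\psi_0(y)$ satisfies
$$h(x_n,v_n)-h(x_n,q_n)=o(\|x_n-x_0\|)$$
whenever $x_n\to x_0$ and $v_n,q_n$ are bounded, with $\ell(v_n)=\ell(q_n)=1$, $\psi_0(v_n)\to0$ and $\|v_n-q_n\|\to0$.

For $K\subseteq\mathbb R^m$ and $e\in\operatorname{int}K$, recall the Gerstewitz functional [12]
$$\varphi(y)=\min\{t\mid y+te\in K\}=\max\{-\lambda(y)\mid\lambda\in K^*,\ \lambda(e)=1\}.$$
It is sublinear, $\varphi(y+te)=\varphi(y)-t$, and $K=\{\varphi\le0\}$. Its subgradients at $v\in\operatorname{bd}K$ are the functionals $-\lambda$ with $\lambda\in K^*$, $\lambda(e)=1$ and $\lambda(v)=0$. If $K$ is smooth, the convex function $\varphi$ is therefore differentiable, and hence strictly differentiable, at each nonzero boundary point.

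**Proposition 2.5.** *Condition* (A) *holds in each of the following cases.*

(i) *$K\subseteq\mathbb R^m$ is smooth and $\mathcal C(x)=A(x)K$, where $A$ is a Lipschitz matrix-valued map with $A(x_0)=I$.*

(ii) *$\mathcal C(x)=\{y\mid\|y\|\le\ell_x(y)\}$ is a Bishop–Phelps ordering, where $x\mapsto\ell_x\in Y^*$ is Lipschitz and $\|\ell_{x_0}\|>1$.*

*In case* (ii), *if $Y$ is uniformly convex, then so is $K$, with $\ell=\ell_{x_0}$.*

*Proof.* (i) Take $\psi(x,y)=\varphi(A(x)^{-1}y)$. Then (A1) is clear. In (A2) we may pass to subsequences with $v_n,q_n\to v\in\operatorname{bd}K\setminus\{0\}$. Put $B_n=A(x_n)^{-1}-I=O(\|x_n-x_0\|)$. Strict differentiability gives
$$h(x_n,v_n)=\varphi'(v)B_nv+o(\|x_n-x_0\|).$$
The same formula holds for $h(x_n,q_n)$, and (A2) follows.

(ii) Take $\psi(x,y)=\|y\|-\ell_x(y)$. Then $h(x,\cdot)=\ell_{x_0}-\ell_x$ is linear, so (A1) and (A2) hold. For the sequences in Definition 2.4 we have $\|v_n\|,\|q_n\|\le1$ and $\|v_n+q_n\|\to2$. This gives the last assertion. $\square$

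**Lemma 2.6.** *Assume* (A), *possibly without* (A2). *There is $N\ge1$ such that, for $x$ near $x_0$ and all $y\in Y$,*
$$N^{-1}d(y,\mathcal C(x))\le\psi(x,y)^+\le N\,d(y,\mathcal C(x)), \tag{2.1}$$
$$\|y\|\le\ell(y)+N\psi_0(y)^+. \tag{2.2}$$
*Suppose also that $K$ is uniformly convex. Let $\ell(v_n)=\ell(q_n)=1$, $\psi_0(v_n)\to0$ and $\psi_0(q_n)\to0$. If $\psi_0(a_nv_n+b_nq_n)\ge0$ for some positive $a_n\asymp b_n$, then $\|v_n-q_n\|\to0$.*

*Proof.* Near $x_0$, the functions $\psi(x,\cdot)$ have a common Lipschitz constant and $\psi(x,e)\le-1/2$. Hence $y+2\psi(x,y)^+e\in\mathcal C(x)$, and (2.1) follows. Applying $\|\cdot\|\le\ell$ to $y+\psi_0(y)^+e\in K$ gives (2.2).

For the last assertion, normalize so that $\min\{a_n,b_n\}=1$. Then
$$0\le\psi_0(v_n+q_n)+(a_n-1)\psi_0(v_n)+(b_n-1)\psi_0(q_n).$$
Together with subadditivity, this gives $\psi_0(v_n+q_n)\to0$. By (2.1) and (2.2), we can change $v_n$ and $q_n$ by $o(1)$ so that they lie in $K\cap\{\ell=1\}$. Since $\psi_0(y-te)\ge\psi_0(y)+t$ for $t\ge0$, we obtain $d(v_n+q_n,Y\setminus K)\to0$. Uniform convexity now applies. $\square$

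By (2.1), condition (A1) makes $\mathcal C$ pseudo-Lipschitz at $(x_0,0)$. It also allows the distances in Definition 2.1 to be replaced by values of $\psi$.

Firmness can be tested with multipliers. Let $X=\mathbb R^n$ and $Y=\mathbb R^m$. Let $F=\{f\}$ and $G=\{g\}$ with $f,g$ of class $C^2$, and let $\mathcal C(x)=A(x)K$ with $A$ of class $C^1$ and $A(x_0)=I$. With all derivatives taken at $x_0$, a *multiplier* is a pair $(\lambda,d^*)\in K^*\times N(-D,g(x_0))$ such that $\lambda f'+d^*g'=0$. A direction $u$ is *critical* if $f'u\in-K$ and $g'u\in T(-D,g(x_0))$. Here $N(\cdot,\cdot)$ and $T(\cdot,\cdot)$ are the normal and tangent cones. For $\theta\in\{0,1\}$ put
$$Q_\theta(\lambda,d^*;u)=\lambda\big(f''(u,u)-2\theta\,(A'u)f'u\big)+d^*\big(g''(u,u)\big).$$
The following is the classical sufficiency argument (cf. [4]), applied to $A(x)^{-\theta}(f(x)-f(x_0))$.

**Proposition 2.7.** *Suppose that each critical $u\ne0$ admits a multiplier with $Q_\theta(\lambda,d^*;u)>0$. Then $(x_0,f(x_0))$ is firm minimal if $\theta=0$, and firm nondominated if $\theta=1$.*

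*Proof.* Put $\Phi(x)=A(x)^{-\theta}(f(x)-f(x_0))$. If the conclusion fails, there are feasible points $x_k=x_0+t_ku_k$ with $t_k\downarrow0$, $\|u_k\|=1$, $u_k\to u$ and $d(\Phi(x_k),-K)=o(t_k^2)$. The direction $u$ is critical. For a corresponding multiplier,
$$\tfrac12t_k^2Q_\theta(\lambda,d^*;u)+o(t_k^2)=\lambda(\Phi(x_k))+d^*(g(x_k)-g(x_0))\le o(t_k^2),$$
which is a contradiction. $\square$

## 3. Invariance of dilated cones

In this section $x_0=0$, and $w$ stands for the gain $y_0-y$. For $\eta>0$ define the sublinear function
$$V_\eta(w)=\psi_0(w)-\eta\,\ell(w).$$
The set $\{V_\eta\le0\}$ is a dilation of $K$ in the spirit of Henig [14]. Near a doubly firm point, the cone $\mathcal C(x)$ may protrude from this dilation. Nevertheless, improvement steps between feasible points cannot leave the slightly larger set $\{V_\eta\le s\}$.

**Proposition 3.1.** *Assume* (A), *let $K$ be uniformly convex, and let $\alpha>0$. There is $\kappa\in(0,1)$ with the following property. Let $0<\eta\le\kappa$ and $0\le s\le\kappa\eta^2$. Let $p=(x,w)$ and $p'=(x',w')$ have norm at most $\kappa$, and put $c=w'-w$. Suppose that*
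$$\min\{\psi_0(w),\psi(x,w)\}\ge\alpha\|p\|^2-s,\qquad\min\{\psi_0(w'),\psi(x',w')\}\ge\alpha\|p'\|^2-s, \tag{3.1}$$
$$\min\{\psi(x,c),\psi(x',c)\}\le\kappa\eta\|c\|. \tag{3.2}$$
*Then $V_\eta(w)\le s$ implies $V_\eta(w')\le s$.*

*Proof.* Suppose that there are counterexamples for a sequence $\kappa\to0$. We omit the sequence index and write $V=V_\eta$. Thus
$$V(w)\le s<V(w'),\qquad s=o(\eta^2).$$
Let $\bar p=(\bar x,\bar w)\in\{p,p'\}$ satisfy $\psi(\bar x,c)\le\kappa\eta\|c\|$. After passing to a subsequence, either always $\bar p=p$ or always $\bar p=p'$. Put $\rho=\|\bar p\|$, so that $\rho\to0$.

*Step 1: first estimates.* By (3.1), $\alpha\|p\|^2\le2s+\eta\ell(w)$, so $\|p\|=O(\eta)$. If $\ell(w)<0$, then $\psi_0(w)\le s$. Hence (2.2) gives, in all cases,
$$\ell(w)\ge-Ns. \tag{3.3}$$
Subadditivity gives $V(c)>0$, so $c\ne0$. By (A1),
$$\psi_0(c)\le(L\|\bar x\|+\kappa\eta)\|c\|=o(\|c\|).$$
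Therefore $\|c\|\le2\ell(c)$ by (2.2). Comparing the last display with $\psi_0(c)>\eta\ell(c)\ge\eta\|c\|/2$, we obtain
$$\eta=O(\rho),\qquad s=o(\rho^2),\qquad0<\psi_0(c)=O(\rho)\,\ell(c). \tag{3.4}$$

*Step 2: we show that*
$$\ell(\bar w)\asymp\rho,\qquad0<\psi_0(\bar w)=O(\rho^2),\qquad\ell(c)=O(\rho). \tag{3.5}$$
Suppose that $\bar p=p$. The first two relations follow from (3.4) and
$$\alpha\rho^2-s\le\psi_0(w)\le s+\eta\ell(w).$$
Moreover,
$$\alpha\|p'\|^2\le s+\psi_0(w)+\psi_0(c)=O(\rho^2+\rho\|p'\|).$$
Thus $\|p'\|=O(\rho)$, and so $\ell(c)=O(\rho)$.

Suppose that $\bar p=p'$. Then $\|c\|\le\rho+\|p\|=O(\rho)$. The nonnegative numbers $\ell(w)+Ns$ and $\ell(c)$ have sum $\ell(w')+Ns$. Consequently,
$$\alpha\rho^2-s\le\psi_0(w')\le s+\eta\ell(w)+\psi_0(c)\le s+O(\rho)\big(\ell(w')+Ns\big).$$
This gives the first two relations in (3.5).

*Step 3: the step $c$ is almost parallel to $\bar w$.* Put $v=\bar w/\ell(\bar w)$ and $q=c/\ell(c)$. These vectors are bounded, and $\psi_0(v),\psi_0(q)\to0$ by (3.4) and (3.5).

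The convex function $t\mapsto V(w+tc)$ is at most $s$ at $t=0$ and exceeds $s$ at $t=1$. It therefore exceeds $s$ for all $t\ge1$. In particular, $V(w'+\rho q)>0$. We have
$$w'+\rho q=\ell(\bar w)v+bq,$$
where $b=\rho+\ell(c)$ if $\bar p=p$, and $b=\rho$ if $\bar p=p'$. Both coefficients are $\asymp\rho$. Hence $\psi_0(\ell(\bar w)v+bq)>0$, and Lemma 2.6 yields $\|v-q\|\to0$.

*Step 4: the contradiction.* By (3.1) and (3.5), $\psi(\bar x,v)\ge\beta\rho$ for a constant $\beta>0$. On the other hand, $\psi(\bar x,q)\le2\kappa\eta=o(\rho)$. Since $\ell(v)=\ell(q)$, condition (A2) gives
$$V(v)-V(q)=\psi(\bar x,v)-\psi(\bar x,q)+o(\rho)\ge\beta\rho/2.$$
Multiplying by $\ell(\bar w)$, we find a constant $\beta'>0$ such that
$$V(\bar w)\ge\ell(\bar w)V(q)+\beta'\rho^2. \tag{3.6}$$
Recall that $V(q)>0$. If $\bar p=p$, then (3.6) contradicts $V(w)\le s=o(\rho^2)$. If $\bar p=p'$, then (3.3) gives
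$$V(w')\le s+\ell(c)V(q)\le s+\big(\ell(w')+Ns\big)V(q)=\ell(w')V(q)+o(\rho^2),$$
which again contradicts (3.6). $\square$

## 4. Stability of doubly firm points

**Theorem 4.1.** *Assume* (A), *and let $K$ be uniformly convex. If $p_0$ is doubly firm for* (1.1), *then it is Hölder stable.*

*Proof.* We use the coordinates $p=(x,w)$ of Section 3, so that $p_0=0$. By (2.1), there is $\alpha>0$ such that
$$\min\{\psi_0(w),\psi(x,w)\}-\alpha\|p\|^2\ge0 \tag{4.1}$$
on $S$ near $0$. Take $\kappa$ from Proposition 3.1. Choose $r\le\kappa$ so small that $NLr\le1/4$, and that (A1), (2.1) and (4.1) apply within radius $2r$. The left-hand side of (4.1) is Lipschitz on that ball.

Hence there is a constant $N_1$ such that, for small $\varepsilon$, every $\varepsilon$-perturbation satisfies the following with $s=N_1\varepsilon$:

- the inequalities (3.1) hold for all points of $\tilde S\cap B$;
- $\psi(x,c)\le N_1\sqrt\varepsilon\,\|c\|$ for $c\in\tilde{\mathcal C}(x)$ and $\|x\|\le r$;
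- $V_\eta(w)\le s$ whenever $\|p\|\le2\varepsilon$ and $\eta\le1$.

Put $\eta=M_1\sqrt\varepsilon$, where $M_1\ge1$ and $\kappa M_1\ge N_1$. For small $\varepsilon$ we have $\eta\le\kappa$, $s\le\kappa\eta^2$ and $N_1\sqrt\varepsilon\le\kappa\eta$. Define
$$T=\{p\in\tilde S\cap B\mid V_\eta(w)\le s\}.$$
This set contains every point of $\tilde S$ within $2\varepsilon$ of $0$, so it is nonempty. By Proposition 3.1, every point of $\tilde S\cap B$ that improves a point of $T$ belongs to $T$. On $T$ we have
$$\alpha\|p\|^2\le2s+\eta\|\ell\|\,\|p\|,$$
so $\|p\|\le M\sqrt\varepsilon$ for a constant $M$. This proves (S1).

If the perturbation is closed, the projection $W$ of $T$ to $Y$ is nonempty, closed and bounded. By Ekeland's principle [11], a continuous function that is bounded below on a complete metric space has a point at which its sum with half the distance to that point attains a strict minimum. Applied to $-\ell$ on $W$, this gives $\tilde w\in W$ with
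$$\ell(w-\tilde w)<\tfrac12\|w-\tilde w\|\quad\text{for all }w\in W\setminus\{\tilde w\}. \tag{4.2}$$
Choose $\tilde p=(\tilde x,\tilde w)\in T$.

For $\|x\|\le r$, every $c\in\tilde{\mathcal C}(x)$ satisfies $\psi_0(c)\le(Lr+N_1\sqrt\varepsilon)\|c\|$. By (2.2), $\|c\|\le2\ell(c)$ when $\varepsilon$ is small. A point of $\tilde S\cap B$ improving $\tilde p$ would therefore lie in $T$ and violate (4.2). This proves (S2). $\square$

**Remark 4.2.** (i) By Proposition 2.5, the theorem covers Bishop–Phelps orderings with a Lipschitz functional in every uniformly convex Banach space.

(ii) The exponent $1/2$ cannot be improved, even for scalar problems. Take $f(x)=x^2$ and $K=\mathbb R_+$, and add the point $(\sqrt{\varepsilon/2},-\varepsilon/2)$ to the graph. This is a closed $\varepsilon$-perturbation, and the added point improves every other point.

**Corollary 4.3.** *In the setting of Proposition 2.7, let $K$ be smooth and strictly convex, and suppose that the multiplier condition holds for both $\theta=0$ and $\theta=1$. Assume the Mangasarian–Fromovitz condition*
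$$\bar z:=g(x_0)+g'(x_0)\bar u\in-\operatorname{int}D\quad\text{for some }\bar u.$$
*Then, for each sufficiently small closed ball $U$ about $x_0$, there are $M,\varepsilon_0>0$ with the following property. If continuous maps $\tilde f,\tilde g$ differ from $f,g$ by at most $\varepsilon\le\varepsilon_0$ on $U$, then the perturbed problem has a point within $M\sqrt\varepsilon$ of $x_0$ that is both locally minimal and locally nondominated.*

*Proof.* Choose $\delta>0$ such that the closed ball with center $\bar z$ and radius $3\delta$ lies in $-D$. For $x$ near $x_0$ and small $t>0$,
$$g(x+t\bar u)=(1-t)g(x)+t(\bar z+\zeta)\quad\text{with }\|\zeta\|\le\delta.$$
Take $t=\varepsilon/\delta$. If $d(g(x),-D)\le\varepsilon$, it follows that the closed ball of radius $\varepsilon$ about $g(x+t\bar u)$ lies in $-D$.

Thus the perturbed feasible points in $U$ are within $O(\varepsilon)$ of $\Omega$, and $x_0+t\bar u$ is feasible for the perturbed problem. The perturbed feasible graph over $U$ is compact, and it is an $O(\varepsilon)$-perturbation. Propositions 2.5 and 2.7 and Theorem 4.1 give the conclusion. $\square$

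We next show that the geometric assumptions are necessary, already for very simple problems. A *test problem* has $X=\mathbb R^n$ with $n\le3$, $x_0=0$, a quadratic objective $f$, and finitely many homogeneous linear inequality constraints satisfying the Mangasarian–Fromovitz condition. We say that $x_0$ *survives tilts* if each neighborhood of $x_0$ contains a local weak minimal or a local weak nondominated point of the problem with objective $f+R$, for every sufficiently small linear map $R$.

**Theorem 4.4.** *Let $K\subseteq\mathbb R^m$ be a pointed closed convex cone with nonempty interior. The following assertions are equivalent.*

(a) *$K$ is smooth and strictly convex.*

(b) *For every problem* (1.1) *with $\mathcal C(x)=A(x)K$, where $A$ is Lipschitz and $A(x_0)=I$, every doubly firm point $(x_0,y_0)$ is Hölder stable.*

(c) *For every test problem with such an ordering and with $A$ affine, if $(0,f(0))$ is doubly firm, then $0$ survives tilts.*

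**Theorem 4.5.** *Fix a norm on $\mathbb R^m$ and a functional $\ell$ with $\|\ell\|>1$, and let $K=\{y\mid\|y\|\le\ell(y)\}$. The following assertions are equivalent.*

(a) *$K$ is strictly convex.*

(b) *For every problem* (1.1) *with $\mathcal C(x)=\{y\mid\|y\|\le\ell_x(y)\}$, where $\ell_x$ is Lipschitz in $x$ and $\ell_{x_0}=\ell$, every doubly firm point $(x_0,y_0)$ is Hölder stable.*

(c) *For every test problem with such an ordering and with $\ell_x$ affine in $x$, if $(0,f(0))$ is doubly firm, then $0$ survives tilts.*

*Proof of Theorems 4.4 and 4.5.* The implication (a) ⇒ (b) follows from Proposition 2.5 and Theorem 4.1. A tilt $R$ defines a closed $O(\|R\|)$-perturbation. For small $R$, the point given by (S2) lies in the interior of $B$, so (b) implies (c). Finally, (c) ⇒ (a) follows from Examples 4.6(ii) and 4.7 below. $\square$

In the examples, a feasible point $x'$ *strictly improves* $x$ if
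$$\psi(x,f(x)-f(x'))<0\quad\text{and}\quad\psi(x',f(x)-f(x'))<0.$$
A point with arbitrarily close strict improvements is neither locally weakly minimal nor locally weakly nondominated. By continuity of $\psi$, this happens whenever
$$x+tu\in\Omega\ \text{ for small }t>0\qquad\text{and}\qquad\psi(x,-f'(x)u)<0. \tag{4.3}$$

**Example 4.6** (a single growth condition, and corners). Let $m\ge2$. Choose $v\in\operatorname{bd}K$ with $\ell(v)=1$, $e\in\operatorname{int}K$, $d\in\mathbb R^m$ and $\delta\in\{0,1\}$. On $X=\mathbb R$ define
$$A(x)y=y+x\,\ell(y)\,d,\qquad f(x)=-xv-\tfrac12x^2(d+\delta e),$$
and $\psi(x,y)=\varphi(A(x)^{-1}y)$. Let $\Omega=\mathbb R$ if $\delta=0$, and $\Omega=\mathbb R_+$ if $\delta=1$.

For $\varepsilon>0$, the tilted objective $f_\varepsilon(x)=f(x)-\varepsilon xe$ satisfies
$$-f_\varepsilon'(x)=A(x)v+(\delta x+\varepsilon)e\in\operatorname{int}\mathcal C(x)$$
at all feasible points in a neighborhood of $0$ that does not depend on $\varepsilon$. By (4.3), this neighborhood contains no local weak solution of either kind.

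For the original problem, each $\lambda\in K^*$ with $\lambda(v)=0$ and $\lambda(e)=1$ gives a multiplier $(\lambda,0)$, and
$$Q_\theta(\lambda,0;u)=\big((2\theta-1)\lambda(d)-\delta\big)u^2.$$
Proposition 2.7 yields two conclusions.

(i) Let $\delta=0$. The origin is firm minimal for $d=-e$, and firm nondominated for $d=e$. Hence neither property alone ensures survival, whatever the cone $K$.

(ii) Suppose that $K$ is not smooth at $v$. Then there are two distinct, and hence linearly independent, functionals $\lambda_0,\lambda_1$ as above. Choose $d$ with $\lambda_0(d)=-2$ and $\lambda_1(d)=2$. Then $Q_\theta(\lambda_\theta,0;u)=(2-\delta)u^2$ for both values of $\theta$. The origin is doubly firm but does not survive tilts.

**Example 4.7** (flat faces). Suppose that $K$ is not strictly convex. Let $\psi_0=\varphi$ for Theorem 4.4, and $\psi_0=\|\cdot\|-\ell$ for Theorem 4.5. Choose linearly independent $v,d$ such that $v+td\in\operatorname{bd}K$ for $|t|\le40$.

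A subgradient of $\psi_0$ at an interior point of this segment is nonpositive on the segment and vanishes at that point. It therefore vanishes on the whole segment. Hence $\partial\psi_0(v\pm20d)=\partial\psi_0(v)$, and these subgradients annihilate $v$ and $d$.

Scale $e\in\operatorname{int}K$ so that $\max\{\lambda(e)\mid-\lambda\in\partial\psi_0(v)\}=1$. No scaling is needed when $\psi_0=\varphi$. Fix a maximizing $\lambda$. Then
$$\psi_0\ge-\lambda,\qquad\psi_0(v\pm20d-te)=t+o(t)\quad(t\downarrow0). \tag{4.4}$$
The vectors $v,d,e$ are linearly independent. Take a linear functional $\mu$ with $\mu(d)=1$ and $\mu(v)=\mu(e)=0$. For $x=(a,b,c)\in\mathbb R^3$ define
$$\Omega=\{|b|\le a,\ |c|\le a\},\qquad\psi(x,y)=\psi_0(y)+7c\,\mu(y),$$
$$E(x)=7a^2-b^2-c^2-4bc,\qquad f(x)=-av-bd+E(x)e.$$
This is a test problem. For $\psi_0=\varphi$, the ordering is $A(x)K$ with $A(x)y=y+7c\,\mu(y)e$. In the other case it is the Bishop–Phelps ordering with $\ell_x=\ell-7c\,\mu$.

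By (4.4), on $\Omega$ we have
$$\psi_0(-f(x))\ge E(x)\ge a^2,\qquad\psi(x,-f(x))\ge E(x)+7bc\ge2a^2.$$
Thus the origin is doubly firm.

Now let $f_\varepsilon(x)=f(x)-\varepsilon ae$ with $\varepsilon>0$, and note that $\psi(x,e)=\psi_0(e)<0$ for all $x$. We show that every feasible point near $0$ has arbitrarily close strict improvements for $f_\varepsilon$.

- At $x=0$, use (4.3) with $u=(1,0,0)$. Here $-f_\varepsilon'(0)u=v+\varepsilon e\in\operatorname{int}K$.
- Let $|c|<a$. Since $E$ is strictly concave in $c$, arbitrarily small changes of $c$ decrease $E$. They decrease $f_\varepsilon$ by a positive multiple of $e$.
- Let $c=a>0$ and $b=-a$. Then $\partial E/\partial c=2a>0$, so decreasing $c$ has the same effect.
- Let $c=a>0$ and $b>-a$. The direction $u=(1,-20,1)$ is feasible, and $E'(x)u=92a+36b>0$. By (4.4),
$$\psi(x,-f_\varepsilon'(x)u)\le\psi(x,-f'(x)u)=92a+36b-140a+o(a)\le-12a+o(a).$$
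This is negative for small $a$, uniformly in $b$ and $\varepsilon$.

The case $c=-a<0$ follows by changing the signs of $b,c,d$ and $\mu$. Hence the origin does not survive tilts.

**Remark 4.8.** (i) Consider the test problems of Example 4.6(ii) with $\delta=1$ and of Example 4.7 with $\psi_0=\varphi$. Applying the multiplier equation to the first coordinate direction shows that every constraint multiplier at $0$ is zero. Bounded second-order KKT multipliers therefore do not prevent instability.

(ii) In these two problems, (S1) fails even without a perturbation. The computations above remain valid for $\varepsilon=0$ at every small feasible $x\ne0$. Start at a point on the positive first axis arbitrarily close to $0$, where $\ell\circ f<0$. Suppose that all points reachable by strict improvements inside a fixed small ball stay in the concentric ball of half the radius.

Minimize $\ell\circ f$ over the closure of the reachable set. The minimizer $z$ is nonzero, so it has a nearby strict improvement $z'$. By continuity, $z'$ also strictly improves reachable points close to $z$. Thus $z'$ is reachable and $\ell(f(z'))<\ell(f(z))$, a contradiction.

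The constraints in Example 4.7 are essential. Without constraints, a topological argument makes strict convexity unnecessary for qualitative stability.

**Theorem 4.9.** *Let $K\subseteq\mathbb R^m$ be a pointed closed convex cone with nonempty interior. The following assertions are equivalent.*

(a) *$K$ is smooth.*

(b) *Let $f\colon\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $\mathcal C(x)=A(x)K$ with $A$ of class $C^1$ and $A(x_0)=I$. Suppose that $(x_0,f(x_0))$ is doubly firm for the unconstrained problem. Then each neighborhood $U$ of $x_0$ admits $\varepsilon>0$ such that every continuous $\tilde f$ with $\sup_U\|\tilde f-f\|\le\varepsilon$ has a point in $U$ that is both locally minimal and locally nondominated.*

*Proof.* Example 4.6(ii) with $\delta=0$ shows that (b) implies (a).

Assume (a). Let $x_0=0$, $w(x)=f(0)-f(x)$ and $J=w'(0)$. Firmness means that, for some $\alpha>0$ and all small $x$,
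$$\varphi(A(x)^{-\theta}w(x))\ge\alpha\|x\|^2,\qquad\theta\in\{0,1\}. \tag{4.5}$$
Put $K_\delta=\{\varphi\le\delta\ell\}$. By (2.2), for small $\delta>0$ this is a pointed closed convex cone, and $K_{\delta'}\setminus\{0\}\subseteq\operatorname{int}K_\delta$ for $0\le\delta'<\delta$.

Call $x_1$ *proper* (cf. [14]) if there is a pointed closed convex cone $P$ such that $\mathcal C(x_1)\setminus\{0\}\subseteq\operatorname{int}P$ and $w(x)-w(x_1)\notin P$ for all $x\neq x_1$ near $x_1$.

*Step 1: proper points survive.* Take a closed ball $U_1$ about a proper point $x_1$, so small that the last condition holds on it and $\mathcal C(x)\subseteq P$ for $x\in U_1$. If $\tilde f$ is continuous and close enough to $f$, the compact set
$$\{x\in U_1\mid\tilde f(x_1)-\tilde f(x)\in P\}$$
contains $x_1$ and misses $\operatorname{bd}U_1$. Minimize $\nu\circ\tilde f$ on this set, where $\nu$ is linear and positive on $P\setminus\{0\}$. The minimizer is interior to $U_1$, and no point of $U_1$ improves it.

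It remains to find proper points arbitrarily close to $0$.

*Step 2: the case $J\mathbb R^n\cap K=\{0\}$.* Here $0$ itself is proper. Otherwise there are nonzero $x_k\to0$ and $\delta_k\to0$ with $w(x_k)\in K_{\delta_k}$. By (4.5), $\|x_k\|^2=o(\|w(x_k)\|)$. Any cluster point of $w(x_k)/\|w(x_k)\|$ then lies in $J\mathbb R^n\cap K$, a contradiction.

*Step 3: an averaged second-order inequality.* Now let $v=Ju_1\in K\setminus\{0\}$. By (4.5), the range of $J$ misses $\operatorname{int}K$. Hence there is $\lambda\in K^*$ with $\lambda(e)=1$ and $\lambda J=0$. It is unique, since $K$ is smooth at $v$. Put
$$H(u)=-\lambda\big(w''(0)(u,u)\big),\qquad\Gamma(u)=\lambda\big((A'(0)u)Ju\big).$$
If $Ju\in K\setminus\{0\}$, then $\varphi'(Ju)=-\lambda$. Substituting $x=tu$ in (4.5) gives $H(u)+2\theta\Gamma(u)>0$ for both values of $\theta$.

If $Ju=0$ and $u\ne0$, substitute $x=tu+\frac12kt^2u_1$ and let $t\downarrow0$. This gives
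$$\varphi\big(kv+w''(0)(u,u)\big)\ge2\alpha\|u\|^2.$$
Letting $k\to\infty$ yields $H(u)>0$, while $\Gamma(u)=0$. Averaging the inequalities for $\theta=0$ and $\theta=1$, we obtain
$$H(u)+\Gamma(u)>0\quad\text{whenever }u\ne0\text{ and }Ju\in K. \tag{4.6}$$
Taylor expansion gives
$$\lambda\big(A(x)^{-1}w'(x)x\big)=-(H+\Gamma)(x)+o(\|x\|^2).$$
It follows that $w'(x)x\notin A(x)K$ for all small $x\ne0$. Indeed, a limiting direction of counterexamples would contradict (4.6).

*Step 4: a proper point.* Fix a small $\varrho>0$. By compactness, there is $\delta\in(0,\varrho)$ such that $w'(x)x\notin A(x)K_\delta$ whenever $\|x\|=\varrho$.

We apply Brouwer's theorem in the manner familiar from variational inequalities [13]. Suppose that the range of $w'(x)$ meets $A(x)\operatorname{int}K_\delta$ for every $\|x\|\le\varrho$. A partition of unity gives a continuous field $\xi$ with $w'(x)\xi(x)\in A(x)\operatorname{int}K_\delta$ on this ball. The field does not vanish, so $\varrho\,\xi/\|\xi\|$ has a fixed point. This point lies on the sphere and contradicts the choice of $\delta$.

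By separation, there are therefore $x_1$ with $\|x_1\|\le\varrho$ and $\lambda_1\in K_\delta^*\subseteq K^*$ with $\lambda_1(e)=1$ such that $\nu:=\lambda_1A(x_1)^{-1}$ annihilates $w'(x_1)$. As $\varrho\to0$, uniqueness of $\lambda$ forces $\nu\to\lambda$. Since $H>0$ on $\ker J\setminus\{0\}$, compactness of the unit sphere shows that, for small $\varrho$,
$$\nu\big(w''(x_1)(u,u)\big)<0\quad\text{for all }u\in\ker w'(x_1)\setminus\{0\}. \tag{4.7}$$

Take $P=A(x_1)K_{\delta/2}$, so that $\nu>0$ on $P\setminus\{0\}$. Suppose that $w(z_k)-w(x_1)\in P$ for some $z_k\to x_1$, $z_k\ne x_1$, with limiting direction $u$. Then $w'(x_1)u\in P\cap\ker\nu=\{0\}$. By (4.7), $\nu(w(z_k)-w(x_1))<0$ for large $k$, a contradiction. Thus $x_1$ is proper. $\square$

Our last example shows that (A2) cannot be omitted from Theorem 4.1. In particular, the pseudo-Lipschitz property of $\mathcal C$ used in [17] is not sufficient, even at a Lorentz cone.

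**Example 4.10.** For $x,\sigma\in\mathbb R$ and $y\in\mathbb R^3$ put
$$L_\sigma(y)=y_3+2\sigma y_2-\sigma^2y_1,\qquad k(x,\sigma)=\min\{2|x|,\,(9\sigma^2-|x|)^+\},$$
$$\psi(x,y)=\sup_{\sigma\in\mathbb R}\frac{L_\sigma(y)-k(x,\sigma)y_1}{1+\sigma^2}.$$
Then (A1) holds, and $\psi(x,e)\le\psi_0(e)=-1$ for $e=(1,0,-1)$. The cone
$$K=\{y\mid y_1\ge0,\ y_3\le0,\ y_2^2\le-y_1y_3\}$$
is a linear image of the Lorentz cone.

On $\Omega=\mathbb R_+$ let $f(x)=-(x,x^{3/2},-x^2/2)$. At $\sigma=\sqrt x/3$ we have $k(x,\sigma)=0$ and $L_\sigma(-f(x))=x^2/18$. Hence the origin is doubly firm.

For $x>0$ and $\sigma=\tau\sqrt x$,
$$L_\sigma(-f'(x))=x(3\tau-1-\tau^2)<x\min\{2,(9\tau^2-1)^+\}=k(x,\sigma).$$
Indeed, $3\tau-1-\tau^2$ is negative for $\tau\le1/3$ and never exceeds $5/4$, while $3\tau-1\le9\tau^2-1$ for $\tau\ge1/3$. The quotient defining $\psi(x,-f'(x))$ tends to $-1$ as $|\sigma|\to\infty$, so $\psi(x,-f'(x))<0$. Also $-f'(0)\in K$.

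By (4.3), for every $\varepsilon>0$ the objective $f(x)-\varepsilon xe$ has no local weak minimal point and no local weak nondominated point.

**Perspectives.** The necessity statements above are finite-dimensional. We do not know whether uniform convexity is necessary for the Bishop–Phelps result in Banach spaces. For cones with corners or flat faces, including $\mathbb R^m_+$ with $m\ge3$, it remains to find an exact strengthening of the second-order KKT conditions that ensures stability. Property (S1) may also be useful in the local convergence analysis of descent methods under variable orderings.
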